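# Recovering Correlated Sparse Factors from Their Silent Dates: A Tight Semidefinite Relaxation for Sub-Gaussian Factors with Own Innovations

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal components estimate the span of latent factors but not the individual factors. This paper shows that sparsity over time can resolve the rotation in polynomial time, even when the factors are correlated and their active dates are dependent. We assume that the $r$ factors form a stationary, mixing, sub-Gaussian vector process. Given an unobserved state, they are independent, and each is either zero or has a bounded density. A factor is then identified by its zeros exactly when every other factor is sometimes active while it is silent. Suppose these events have probability at least $\delta$, and fix $\delta$ and the tail, density and mixing bounds. We prove that a semidefinite relaxation of constant degree is tight with high probability once the sample size $T$ exceeds a polynomial in $r$. From any estimate of the factor space with a known error bound $\tau\le cr^{-5}$, it returns precisely the identified factors, each with error $O(\tau)$. Recovery is exact without noise. For fixed $r$, strong loadings and independent sub-Gaussian errors in $N$ series, one further step reduces the rotation error to order $1/N+1/T$, up to logarithms. If all factors are identified and $\sqrt T\log^5T/N\to0$, the estimated loadings are asymptotically normal with no rotation matrix. The exponent in the running time is large, and the contribution is theoretical.

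## 1 Introduction

Large panels of economic and financial series are commonly summarized by a few latent factors. The asymptotic principal component analysis (APCA) of Connor and Korajczyk (1986) estimates them, and Bai (2003) supplies the distribution theory. This theory determines the factors only up to an invertible matrix. The ambiguity is harmless in forecasting, but it prevents us from attaching a meaning to any single factor. The usual remedy is to impose restrictions chosen in advance; see Bai and Ng (2013).

Gao (2024) proposes another source of meaning. A factor may be nonzero only on some dates, and those dates can be matched with events. That paper imposes sparsity after the factors have been normalized to be orthogonal, with orthogonal loadings. Such a normalization generally destroys sparsity. If ten factors are each active on half of the dates, independently, then a combination that involves all ten is zero on one date in 1024. The $\ell_0$-constrained problem that defines the estimator is also NP-hard in general. We therefore ask whether the sparse factors themselves can be computed when they are correlated and tend to be active together.

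The population version of this question has a known answer. Lachapelle et al. (2023) and Xu et al. (2024) show that sparsity identifies dependent latent variables when their supports are not nested. Their arguments concern $\ell_0$ constraints and give no efficient algorithm. Freyaldenhoven (2020) obtains related identification results from sparse loadings. Xu et al. (2026) identify dependent components from several observed domains.

The computational version is complete dictionary learning, and its guarantees need much stronger assumptions. Spielman, Wang and Wright (2012) use independent supports and values, with activity rates of order at most $r^{-1/2}$. Sun, Qu and Wright (2015) allow rates below $1/3$ for independent Bernoulli–Gaussian coefficients. Barak, Kelner and Steurer (2015) and Ma, Shi and Steurer (2016) allow dependence, provided that non-square moments of a given order vanish and mixed square moments are small. Awasthi and Vijayaraghavan (2018) raise the problem of arbitrary supports, and their algorithm needs some samples with random supports. The last three papers also cover overcomplete dictionaries, which we do not. Moment methods for rotation assume independent factors (Rohe and Zeng, 2023), or uncorrelated factors with generic higher moments (Mesters and Zwiernik, 2024; Ribot, Seigal and Zwiernik, 2025).

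In this paper we replace these restrictions by a smoothness condition. An active factor must contain some randomness of its own. Which factors are active, and their conditional means and volatilities, may depend on a common unobserved state, subject to a sub-Gaussian bound on the factor vector. We work in the regime of Gao (2024), where each factor is active on a non-vanishing fraction of the dates.

The paper makes three contributions under these conditions. First, we prove that a constant-degree relaxation of the search for silent dates is tight. Without noise, its feasible set is exactly the simplex whose vertices correspond to the identified factors. Second, we obtain a polynomial-time estimator of each identified factor whose error is a constant multiple of the error bound for the factor space. It needs no orthogonality, symmetry or eigenvalue gaps. A factor may be active on 99% of the dates, and any number of factors may be always active. We know of no earlier polynomial-time guarantee that allows correlated values, arbitrary co-activation and such activity rates together. Third, for a fixed number of strong factors with independent errors, we show that the estimated rotation is accurate enough to be treated as known.

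Several tools come from earlier work. The relaxation belongs to the hierarchy of Lasserre (2001). Selection variables and certificates of anti-concentration were used for list-decodable regression by Karmalkar, Klivans and Kothari (2019) and Raghavendra and Yau (2020). Bakshi and Kothari (2021) use fourth moments to sharpen a coarse estimate. The usual anti-concentration assumption fails here, because the other factors also have atoms at zero. Our main technical step is a weighted certificate, Lemma 3, whose degree does not depend on $r$. For product distributions, Bakshi et al. (2024) gave certificates of quasi-polynomial size. Ours adapts the zero-bias identity of Goldstein and Reinert (1997) and the monotone test functions of Stein's method (Chen and Shao, 2001).

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 concludes. Examples and all proofs are in the Supplement.

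**Notation:** We write $|a|$ for the Euclidean norm, and $\|A\|_2$ and $\|A\|_F$ for the operator and Frobenius norms. Inequalities between symmetric matrices refer to the semidefinite order. The $j$-th coordinate vector is $\iota_j$, and $a_{-j}=a-a_j\iota_j$. The average over $t=1,\dots,T$ is $\mathbb E_T$, and we drop the index $t$ inside it.

## 2 Model and Methodology

### 2.1 Model Setup

We observe the $T\times N$ panel

$$X=F\Lambda'+e. \tag{2.1}$$

The rows of $F$ are $f_t'\in\mathbb R^r$, where $r\ge2$ is known, and the rows of $\Lambda$ are $\lambda_i'$. Columns are underlined. Since scale is not identified, we let $F^\circ$ denote $F$ with each column rescaled to have mean square one. We define $\Lambda^\circ$ by $F^\circ\Lambda^{\circ\prime}=F\Lambda'$.

Let $\xi$ have the law of $f_t$. Factor $j$ is *active* at date $t$ if $f_{j,t}\ne0$, and *silent* otherwise. Its set of silent dates $Z_j$ is unknown. Define

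$$\mathcal I=\{j:\ P(\xi_j=0,\ \xi_k\neq0)>0\ \text{ for every }k\ne j\}. \tag{2.2}$$

By Proposition 1 below, these are the factors that are identified by their zeros. Neither $\mathcal I$ nor its size is known.

The method starts from any estimate of the factor space. This is a $T\times r$ matrix $Y$, with rows $y_t'$, such that

$$Y'Y/T=I_r,\qquad Y=FH+\Delta,\qquad \|\Delta\|_2\le\tau\sqrt T, \tag{2.3}$$

for an unknown matrix $H$ and a chosen tolerance $\tau\ge0$. The main example is APCA, where $Y/\sqrt T$ contains the leading $r$ eigenvectors of $XX'$. Factor $j$ corresponds to the direction $u_j=H^{-1}\iota_j/|H^{-1}\iota_j|$.

### 2.2 The Relaxation: Formulation and Estimation

We search jointly for a direction $u\in\mathbb R^r$ and indicators $w_1,\dots,w_T$ of its silent dates. The requirements are

$$|u|^2=1,\qquad w_t^2=w_t,\qquad \mathbb E_T[w\,(u'y)^2]\le\tau^2, \tag{2.4}$$

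$$R(u,w):=\mathbb E_T[w\,yy']+\tau^2I_r-\theta(I_r-uu')\ge0. \tag{2.5}$$

Condition (2.4) says that $u'y_t$ nearly vanishes on the selected dates. Condition (2.5) says that no direction orthogonal to $u$ does so. We take $\theta=\delta/(384B^8)$, where $\delta$ and $B$ are the bounds in Section 3.

For an even integer $D$, let $\mathcal Q_D$ be the cone of polynomials in $(u,w)$ of the form

$$s_0+s_1\{\tau^2-\mathbb E_T[w(u'y)^2]\}+\sum_i h_i'R(u,w)h_i+q_0(|u|^2-1)+\sum_tq_t(w_t^2-w_t).$$

Here $s_0$ and $s_1$ are sums of squares, the $h_i$ are vectors of polynomials, and the $q_t$ are polynomials. Their degrees are restricted so that each term has degree at most $D$. Define

$$\mathcal K=\{\mathcal L(uu'):\ \mathcal L\text{ is linear},\ \mathcal L(1)=1,\ \mathcal L\ge0\text{ on }\mathcal Q_D\}. \tag{2.6}$$

Maximizing a linear function over $\mathcal K$ is a semidefinite program of size $(r+T)^{O(D)}$. As is customary, we count such a program as polynomial time for fixed $D$ and ignore numerical precision.

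**Algorithm 1** (Sequential estimation of the identified factors).

1. **Input:** $Y$, $\tau$, $\theta$ and $D$. Start with an empty list.
2. Let $P$ project onto the orthogonal complement of the listed vectors. Stop if $\mathcal K$ is empty or $\max_{M\in\mathcal K}\operatorname{tr}(PM)<\theta/8$.
3. Draw $g\sim N(0,I_r)$. Let $M$ maximize $g'PMPg$ over $\mathcal K$, and let $\bar u$ be its leading unit eigenvector. Repeat this step until $\bar u'M\bar u\ge1-\theta^2/100$ and $|P\bar u|^2\ge\theta/16$.
4. Maximize $\bar u'M\bar u$ over $M\in\mathcal K$. Add the leading unit eigenvector $\hat u$ of the maximizer to the list, and return to Step 2.
5. **Output:** the series $Y\hat u$ for each listed $\hat u$.

### 2.3 Determining the Active Dates

For a threshold $h>0$, we estimate the silent dates by

$$\hat Z_j=\{t:|\hat u_j'y_t|\le h\}.$$

We then refine the direction. Let $\tilde u_j$ be a unit eigenvector for the smallest eigenvalue of $\sum_{t\in\hat Z_j}y_ty_t'$. When $r$ directions have been found, set $\tilde F=Y(\tilde u_1,\dots,\tilde u_r)$, and let $\tilde\lambda_i$ be the least-squares coefficient of $\underline x_i$ on $\tilde F$.

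## 3 Theoretical Properties

Fix $B\ge1$ and $\delta\in(0,1]$. The constants $C$ and $c$ depend only on $(\delta,B)$ and may change from line to line.

**Assumption 1.** The process $\{f_t\}$ is strictly stationary and $\alpha$-mixing, with $1+\sum_{k\ge1}\alpha(k)^{1/2}\le\ell$.

**Assumption 2.** $E\xi_j^2=1$ for all $j$, and $E\exp\{(a'\xi)^2/B^2\}\le2$ for all unit vectors $a$.

**Assumption 3.** There is a $\sigma$-field $\mathcal G$, the state, given which $\xi_1,\dots,\xi_r$ are independent. Given $\mathcal G$, each $\xi_j$ either equals zero almost surely or has a density bounded by $B$.

**Assumption 4.** $P(\xi_j=0,\ \xi_k\ne0)\ge\delta$ for all $j\in\mathcal I$ and $k\ne j$.

Assumption 1 allows persistent amplitudes and long spells of activity. Assumption 2 allows correlation, but it bounds the eigenvalues of $\Sigma=E\xi\xi'$ by $B^2$. It also keeps the activity rates away from zero. Assumption 3 is the own-innovation condition. The state is never observed or estimated, and its dimension is unrestricted. Assumption 4 only quantifies definition (2.2). Every law satisfies it for some $\delta$, and the substance is that $\delta$ stays fixed as $r$ grows.

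The first result explains the set $\mathcal I$. Part (i) is a version of the identification argument of Lachapelle et al. (2023) and Xu et al. (2024).

**Proposition 1.** *Let Assumptions 2 and 3 hold.*

*(i) Let $j\in\mathcal I$. If $A$ is invertible and $A\xi$ also satisfies Assumption 3 with some finite bound, then one coordinate of $A\xi$ is a nonzero multiple of $\xi_j$.*

*(ii) Let $j\notin\mathcal I$. There is $k\ne j$ such that, for every real $b$, replacing $\xi_j$ by $\xi_j+b\xi_k$ almost surely leaves all silent dates unchanged.*

Our main theorem describes the feasible set of the relaxation. Let

$$\mathcal S=\operatorname{conv}\{u_ju_j':j\in\mathcal I\}.$$

**Theorem 1.** *Let Assumptions 1–4 hold. There is a degree $D=D(\delta,B)$, and an event $\mathcal E$ determined by $F$ with*

$$P(\mathcal E)\ge1-\ell r^C/T,$$

*on which the following holds for all $Y$, $H$ and $\tau\in[0,c]$ that satisfy (2.3). The matrix $H$ is invertible, $\mathcal S\subset\mathcal K$, and every point of $\mathcal K$ lies within Frobenius distance $C\tau$ of $\mathcal S$. In particular, $\mathcal K=\mathcal S$ when $\tau=0$, and $\mathcal K$ is empty when $\mathcal I$ is empty.*

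The next theorem turns this into an estimator.

**Theorem 2.** *In the setting of Theorem 1, suppose also that $\tau\le cr^{-5}$. On $\mathcal E$, Algorithm 1 stops after solving at most $4r+1$ semidefinite programs in expectation. It returns exactly $|\mathcal I|$ vectors. After relabeling and changes of sign,*

$$|\hat u_j-u_j|\le C\tau\qquad\text{and}\qquad T^{-1/2}\,|Y\hat u_j-\underline f_j^\circ|\le C\tau\qquad\text{for every }j\in\mathcal I.$$

**Remark 1.** (i) Suppose $e=0$ and $\Lambda$ has full column rank. Then $\tau=0$ is valid, and the identified factors and their active dates are recovered exactly. If $\mathcal I=\{1,\dots,r\}$, regression also recovers $\Lambda^\circ$ exactly, whatever its condition number.

(ii) Theorems 1 and 2 make no probabilistic assumption on $e$. Let $\sigma_r(X)$ be the $r$-th singular value of $X$. For APCA, (2.3) holds with any $\tau\ge\|e\|_2/\sigma_r(X)$, as one sees by projecting $X$ off the columns of $F$. Weak loadings and dependent errors are therefore covered whenever this ratio is at most $cr^{-5}$.

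(iii) There is evidence that the exponent must grow as $\delta\to0$. For each even $d$, Diakonikolas et al. (2023) construct a law that matches $d$ standard normal moments. It mixes an atom of mass $\alpha_d>0$ at zero with a density at most twice the normal one. Take its product with $N(0,I_{r-1})$ and rotate it at random. They prove that a statistical query algorithm distinguishing this from $N(0,I_r)$ needs tolerance $O_d(r^{-d/8})$ or $2^{r^{\Omega(1)}}$ queries. Both factor laws satisfy Assumptions 2–4 with an absolute $B$ and $\delta=\alpha_d$, and they have $|\mathcal I|=1$ and $|\mathcal I|=0$, respectively.

For inference we use error conditions like those of Gao (2024).

**Assumption 5.** The loadings are nonrandom and bounded, and $\Lambda'\Lambda/N$ has a positive definite limit. The $e_{i,t}$ are independent of each other and of $F$. They are centered, with variances $\sigma_i^2$ and uniformly bounded sub-Gaussian norms.

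Let $Y$ be the APCA estimate, and let $V$ be the diagonal matrix of the leading $r$ eigenvalues of $XX'/(NT)$. Set $H=\Lambda'X'YV^{-1}/(NT)$ and $\rho=N^{-1/2}+T^{-1/2}$.

**Theorem 3.** *Let Assumptions 1–5 hold, with $r$ and the law of $\{f_t\}$ fixed. Let $N,T\to\infty$ with $\log^5T/N\to0$. Take $\tau=\rho\sqrt{\log T}$ and $h=\rho\log^2T$. After relabeling and changes of sign, the following statements hold.*

*(i) For $j\in\mathcal I$, we have $P(Z_j\subset\hat Z_j)\to1$ and $|\hat Z_j\setminus Z_j|/T=O_p(h)$.*

*(ii) For $j\in\mathcal I$,*

$$|\tilde u_j-u_j|=O_p\{(N^{-1}+T^{-1})\log^5T\}.$$

*(iii) If $\mathcal I=\{1,\dots,r\}$ and $\sqrt T\log^5T/N\to0$, then for each fixed $i$,*

$$\sqrt T(\tilde\lambda_i-\lambda_i^\circ)\longrightarrow_d N(0,\sigma_i^2\Sigma^{-1}).$$

**Remark 2.** The limit in (iii) is that of least squares with observed factors. The corresponding results of Bai (2003) and Gao (2024) are centered at rotated loadings. Here only the labels, signs and scales of the factors remain conventional.

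## 4 Conclusion

Under a sub-Gaussian bound and an own-innovation condition, the factors that are identified by their zeros with a fixed margin can be computed in polynomial time. They may be correlated and active together. Separating them costs only a constant multiple of the error bound for their span.

The degree $D$ produced by the proof is far too large for direct implementation, so we report no numerical study. We also do not cover heavy tails, vanishing activity rates, or factor second-moment matrices whose largest eigenvalue grows with $r$.

---

# Supplementary Material

## A Examples of Dependent Sparse Factors

In both examples, $\chi\in\{0,1\}^r$ has any law with $P(\chi_j=1)\ge1/K$ for all $j$. Each coordinate of $\xi$ is rescaled to have second moment one. Assumptions 2 and 3 then hold with $B$ depending only on $K$.

(i) *Correlated Gaussian amplitudes.* Let $\xi_j=\chi_jg_j$. Here $g$ is centered Gaussian and independent of $\chi$, with covariance eigenvalues in $[1/K,K]$. Write $g=\mu+K^{-1/2}\eta$, where $\eta\sim N(0,I_r)$ is independent of $(\chi,\mu)$, and take $(\chi,\mu)$ as the state.

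(ii) *State-dependent means and volatilities.* Let $\xi_j=\chi_j(\mu_j+s_j\eta_j)$. The state $(\chi,\mu,s)$ has any joint law such that $s_j\in[1/K,K]$ and the vector $(\chi_j\mu_j)_j$ has sub-Gaussian norm at most $K$. The $\eta_j$ are centered and independent of each other and of the state. Their densities and sub-Gaussian norms are at most $K$. A crisis may thus activate many factors, shift their means and raise their volatilities at once.

## B Mathematical Proofs

Write $\chi_j=1(\xi_j\ne0)$ and $\chi_{j,t}=1(f_{j,t}\ne0)$. Put $\kappa=\delta/(24B^6)$, so that $\theta=\kappa/(16B^2)$.

For polynomials $G_1,G_2$ in $(u,w)$, write $G_1\preceq G_2$ if $G_2-G_1\in\mathcal Q_D$ for a degree $D$ that does not depend on $r$, $T$ or the data. We use the following rules.

- Such inequalities may be added, and multiplied by sums of squares of bounded degree. Both $w_t$ and $1-w_t$ count as squares, because $w_t^2=w_t$.
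- If $G_1\preceq G_2$ and both are sums of squares, then $G_1^2\preceq G_2^2$. This follows on multiplying by $G_1+G_2$.
- For $\lambda>0$, $2G_1G_2\preceq\lambda G_1^2+G_2^2/\lambda$. The squared Cauchy–Schwarz inequality holds by Lagrange's identity.
- Positive semidefinite quadratic forms and nonnegative univariate polynomials are sums of squares. So are integrals of sums of squares of bounded degree.

Addition does not raise the degree, and each derivation below involves a bounded number of multiplications.

**Lemma 1.** *(i) Under Assumption 3, for each fixed $a$, almost surely $a'\xi=0$ if and only if $\xi_k=0$ for all $k$ with $a_k\ne0$.*

*(ii) Under Assumptions 2–4, $\kappa I_r\le\Sigma\le B^2I_r$. For $j\in\mathcal I$ and all $a$,*

$$E[(1-\chi_j)(a'\xi)^2]\ge\kappa|a_{-j}|^2.$$

**Proof.** Condition on $\mathcal G$, which determines $\chi$. If some $k$ with $a_k\ne0$ is active, then $a'\xi$ has a density. This proves (i).

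Assumption 2 gives $\Sigma\le B^2I_r$ and $E\xi_k^4\le2B^4$. By the Cauchy–Schwarz inequality, $P(\xi_k\ne0)\ge1/(2B^4)$. A density bounded by $B$ has variance at least $1/(12B^2)$. Hence

$$E[(a'\xi)^2\mid\mathcal G]\ge\frac1{12B^2}\sum_ka_k^2\chi_k.$$

Taking expectations, with and without the factor $1-\chi_j$, proves (ii). $\Box$

**Proof of Proposition 1.** Let $\xi^*=A\xi$, and choose $i$ with $(A^{-1})_{ji}\ne0$. Lemma 1(i), applied to $\xi^*$, shows that $\xi_j=0$ implies $\xi_i^*=0$. Applied to $\xi$, it shows that $\xi_i^*=0$ implies $\xi_k=0$ whenever $A_{ik}\ne0$. If $j\in\mathcal I$, the only possible such $k$ is $j$. Thus $\xi_i^*=A_{ij}\xi_j$.

If $j\notin\mathcal I$, choose $k\ne j$ with $P(\xi_j=0,\xi_k\ne0)=0$. By Lemma 1(i), $\xi_j+b\xi_k$ vanishes exactly when $\xi_j$ does. $\Box$

We use the following theorem of Diakonikolas, Hopkins, Pensia and Tiegel (2025). There is an absolute constant $C_0$ such that, under the exponential bound in Assumption 2,

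$$(C_0B^2k)^k|a|^{2k}-E(a'\xi)^{2k}\quad\text{is a sum of squares in }a\text{ for every }k\ge1. \tag{S.1}$$

Their statement concerns centered vectors. It applies to $\xi$ multiplied by an independent random sign, which has the same even moments.

In Lemmas 2–4, $v$ is any vector of linear forms in $u$ with $|v|^2\preceq4/\kappa$.

**Lemma 2.** *There is a constant $\beta=\beta(\delta,B)$ with the following property. If a fixed univariate polynomial $\varphi$ satisfies $\varphi(x)\le\exp(x^2/\beta^2)$ for all $x$, then $E\varphi(v'\xi)\preceq4$.*

**Proof.** For a large enough $m$, depending on $\varphi$ and $\beta$,

$$\varphi(x)\le2\sum_{k=0}^m\frac{x^{2k}}{\beta^{2k}k!}\qquad\text{for all }x.$$

Indeed, one term of degree above $\deg\varphi$ dominates outside a compact set, and the series converges uniformly on that set. The difference of the two sides is therefore a sum of squares.

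Substitute $x=v'\xi$ and take expectations. Let $\beta^2=24C_0B^2/\kappa$. By (S.1) and $k^k\le3^kk!$, the $k$-th summand is $\preceq2^{-k}$. $\Box$

The next lemma is a low-degree form of Lemma 1(i).

**Lemma 3.** *Let Assumptions 2 and 3 hold. For every $\varepsilon>0$ there is a univariate polynomial $p$, depending only on $(\varepsilon,\delta,B)$, such that $p(0)=1$ and*

$$\sum_jv_j^2\,E[\chi_j\,p(v'\xi)^2]\preceq\varepsilon.$$

**Proof.** Let $L>16$. In this proof, $C$ does not depend on $L$.

We first choose $p$. The Taylor polynomial of $\sin(Lx)/(Lx)$ of degree $2m-2$ has error at most

$$\frac{(Lx)^{2m}}{(2m+1)!}\le\frac{(8L^2\beta^2)^m\,m!}{(2m+1)!}\exp\Big(\frac{x^2}{8\beta^2}\Big).$$

Let $p$ be this polynomial, with $m$ so large that the fraction on the right is at most $1/L$. Put $\psi(x)=\int_0^xp(s)^2\,ds$. Then

$$|\psi(x)|\le\pi/L+2L^{-2}|x|\exp\{x^2/(4\beta^2)\}.$$

It follows that $p(x)^4$ and $L^2\psi(x)^2$ are at most $C\exp(x^2/\beta^2)$. With $z=v'\xi$, Lemma 2 gives

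$$Ep(z)^4\preceq C,\qquad E\psi(z)^2\preceq C/L^2. \tag{S.2}$$

Now condition on $\mathcal G$, and put $\mu=E[\xi\mid\mathcal G]$. For an active $j$, let $\pi_j$ and $\Pi_j$ be the conditional density and distribution function of $\xi_j$. Let $\xi_j^*$ be a conditionally independent copy, and define

$$n_j(x)=\operatorname{Cov}\{\xi_j,1(\xi_j>x)\mid\mathcal G\}=E[(\xi_j-\xi_j^*)\,1(\xi_j>x\ge\xi_j^*)\mid\mathcal G].$$

Since $\pi_j\le B$,

$$n_j(x)\ge\Pi_j(x)\,E[(\xi_j-x)_+\mid\mathcal G]\ge\frac{\Pi_j(x)\{1-\Pi_j(x)\}^2}{2B}.$$

With $\gamma=L^{-1/4}$, this implies

$$n_j(x)\ge\frac{\gamma^3}{2B^2}\,\pi_j(x)\,1\{\gamma\le\Pi_j(x)\le1-\gamma\}. \tag{S.3}$$

By Fubini's theorem, $\operatorname{Cov}\{\xi_j,\varphi(\xi_j)\mid\mathcal G\}=\int\varphi' n_j$ for every polynomial $\varphi$, where $\varphi'$ is the derivative. Conditional independence then gives the polynomial identity

$$E[v_j(\xi_j-\mu_j)\psi(z)\mid\mathcal G,\xi_{-j}]=v_j^2\int p(v_jx+v_{-j}'\xi)^2\,n_j(x)\,dx. \tag{S.4}$$

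For a silent $j$, the left side is zero.

Let $\chi_j^0$ indicate that $j$ is active and $\gamma\le\Pi_j(\xi_j)\le1-\gamma$. In (S.4), the weight $n_j$ multiplies a square, so we may replace it by the lower bound (S.3). Taking expectations and summing over $j$ yields

$$\frac{\gamma^3}{2B^2}\sum_jv_j^2E[\chi_j^0\,p(z)^2]\preceq E[v'(\xi-\mu)\,\psi(z)]\preceq\frac{E\{v'(\xi-\mu)\}^2}{2L}+\frac L2E\psi(z)^2\preceq\frac CL.$$

The indicator $\chi_j-\chi_j^0$ has mean at most $2\gamma$. Hence, by (S.2),

$$E[(\chi_j-\chi_j^0)p(z)^2]\preceq\sqrt\gamma+\tfrac12\sqrt\gamma\,Ep(z)^4\preceq C\sqrt\gamma.$$

The sum in the lemma is therefore $\preceq C(L^{-1}\gamma^{-3}+\sqrt\gamma)\le CL^{-1/8}$. Choose $L$ large. $\Box$

**Lemma 4.** *Let Assumptions 1–4 hold. Fix $\varepsilon>0$, and write the polynomial of Lemma 3 as $p(x)=1+xq(x)$. There is a constant $C_\varepsilon$, depending only on $(\varepsilon,\delta,B)$, and an event determined by $F$, of probability at least $1-\ell r^{C_\varepsilon}/T$, on which the following hold.*

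*(a) $(\kappa/2)I_r\le\mathbb E_T[ff']\le2B^2I_r$. For $j\in\mathcal I$ and all $a$, $\mathbb E_T[(1-\chi_j)(a'f)^2]\ge(\kappa/2)|a_{-j}|^2$.*

*(b) $C|a|^4-\mathbb E_T(a'f)^4$ is a sum of squares in $a$, where $C$ does not depend on $\varepsilon$.*

*(c) $\sum_jv_j^2\,\mathbb E_T[\chi_j\,p(v'f)^2]\preceq2\varepsilon$ and $\mathbb E_T[(v'f)^2q(v'f)^4]\preceq C_\varepsilon$.*

*(d) If $P(\xi_j=0,\xi_k\ne0)=0$, then $\chi_{k,t}\le\chi_{j,t}$ for all $t$.*

**Proof.** Let $n=4+4\deg p$. Consider the monomials in $f_t$ of degree at most $n$, each multiplied by some $\chi_{j,t}$ or $1-\chi_{j,t}$. There are at most $2(r+1)^{n+1}$ of these variables, and their fourth moments are bounded in terms of $n$ and $B$.

The inequality of Davydov (1968) bounds a covariance at lag $k$ by an absolute constant times $\alpha(k)^{1/2}$ times the product of the $L^4$ norms. Each sample mean thus has variance $O(\ell/T)$. Fix a constant $\varepsilon_1>0$. By Chebyshev's inequality and $r\ge2$, with the stated probability all the sample means are within $\varepsilon_1(r+1)^{-n-1}$ of their expectations.

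On this event, the sample and population versions of each polynomial in (a)–(c) differ by a polynomial whose coefficients have absolute sum $O(\varepsilon_1)$. Take $\varepsilon_1$ small. Part (a) follows from Lemma 1, since its second quadratic form involves only $a_{-j}$. Part (b) follows from (S.1), because $|a|^4\pm a_ia_ja_ka_l$ is a sum of squares. Part (c) follows from Lemmas 2 and 3, because a monomial $G$ in $v$ of degree $d$ satisfies $\pm2G\preceq1+G^2\preceq1+(4/\kappa)^d$. Part (d) holds almost surely. $\Box$

**Proof of Theorem 1.** Let $\mathcal E$ be the event of Lemma 4 for a small $\varepsilon$. The constants $C$ and $c$ in the displays below do not depend on $\varepsilon$. We choose $\varepsilon=\varepsilon(\delta,B)$ small enough for Steps 4 and 5. We then restrict $\tau$ so that $\tau\le1/4$, $\tau^2\le\sqrt\varepsilon$, and Step 2 applies. Finally, $D$ is an even integer at least as large as every degree used.

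For a unit vector $a$, (2.3) gives $|FHa|/\sqrt T\in[3/4,5/4]$. By Lemma 4(a),

$$\text{the singular values of }H\text{ lie in }[\,1/(2B),\ 2/\sqrt\kappa\,]. \tag{S.5}$$

Let $d_t'$ be the rows of $\Delta$. Define

$$v=Hu,\qquad z_t=v'f_t,\qquad m_j=|v_{-j}|^2,\qquad b_j=\mathbb E_T[w\chi_j],\qquad \Omega=\sum_jv_j^2m_j.$$

The polynomials $m_j$, $b_j$ and $\Omega$ are sums of squares. Also $1/(4B^2)\preceq|v|^2\preceq4/\kappa$. The polynomial $\Omega=\sum_{j\ne k}v_j^2v_k^2$ vanishes exactly on the coordinate axes, and our aim is to bound it.

*Step 1: the identified factors are feasible.* Let $j\in\mathcal I$, $u=u_j$ and $w_t=1-\chi_{j,t}$. On silent dates $u_j'y_t=u_j'd_t$, so (2.4) holds. For any vector $a$, Lemma 4(a) gives

$$\mathbb E_T[w(a'y)^2]+\tau^2|a|^2\ge\tfrac12\mathbb E_T[w\{(Ha)'f\}^2]\ge\tfrac\kappa4|(Ha)_{-j}|^2.$$

Now $|(Ha)_{-j}|$ is the distance from $Ha$ to the line through $Hu_j$. By (S.5), the right side is at least $\theta\{|a|^2-(a'u_j)^2\}$. Thus (2.5) holds. Evaluation at this point is an admissible $\mathcal L$, and $\mathcal K$ is convex. Hence $\mathcal S\subset\mathcal K$.

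*Step 2: a factor with large weight is silent on most selected dates.* Since $z_t=u'y_t-u'd_t$, (2.3) and (2.4) give

$$\mathbb E_T[wz^2]\preceq4\tau^2. \tag{S.6}$$

For $\lambda>0$, the identity $1=p(z_t)-z_tq(z_t)$ gives

$$w_t\preceq2p(z_t)^2+2w_tz_t^2q(z_t)^2\preceq2p(z_t)^2+\lambda^{-1}w_tz_t^2+\lambda z_t^2q(z_t)^4.$$

Multiply by $v_j^2\chi_{j,t}$, average over $t$ and sum over $j$. By Lemma 4(c) and (S.6),

$$\sum_jv_j^2b_j\preceq4\varepsilon+\frac4\kappa\Big(\frac{4\tau^2}\lambda+\lambda C_\varepsilon\Big)\le5\varepsilon. \tag{S.7}$$

For the last inequality, choose $\lambda$ small and then require $\tau$ to be below a small constant.

*Step 3: a coarse bound on $\Omega$.* Apply (2.5) to $a=H^{-1}\iota_j$, for which $a'y_t=f_{j,t}+a'd_t$. This gives

$$\theta\{|a|^2|u|^2-(a'u)^2\}\preceq2\mathbb E_T[wf_j^2]+3|a|^2\tau^2.$$

The expression in braces is $|a\wedge u|^2$, the sum of the squared $2\times2$ minors of $(a,u)$. Moreover,

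$$m_j=|Ha\wedge Hu|^2\preceq\|H\|_2^4\,|a\wedge u|^2,$$

because this compares two quadratic forms in those minors. Therefore

$$m_j\preceq C\{\mathbb E_T[wf_j^2]+\tau^2\}. \tag{S.8}$$

We also have $2w_tf_{j,t}^2\preceq\varepsilon^{-1/2}w_t\chi_{j,t}+\varepsilon^{1/2}f_{j,t}^4$. With Lemma 4(b) and (S.7), this yields

$$m_j\preceq C(\varepsilon^{-1/2}b_j+\varepsilon^{1/2}),\qquad \Omega\preceq C\sqrt\varepsilon. \tag{S.9}$$

*Step 4: the bound improves to the noise level.* Put $A_j=\mathbb E_T[w\chi_j(v_{-j}'f)^2]$. Since $v_jf_{j,t}=\chi_{j,t}(z_t-v_{-j}'f_t)$, (S.6) gives

$$v_j^2\,\mathbb E_T[wf_j^2]\preceq8\tau^2+2A_j.$$

Together with (S.8), this shows that $v_j^2m_j\preceq C(A_j+\tau^2)$. The Cauchy–Schwarz inequality and Lemma 4(b) give

$$A_j^2\preceq b_j\,\mathbb E_T(v_{-j}'f)^4\preceq Cb_jm_j^2.$$

Squaring the bound on $v_j^2m_j$, we obtain

$$v_j^4m_j^2\preceq Cb_jm_j^2+C\tau^4.$$

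Multiply by $v_j^6$ and sum over $j$. Using $(v_j^2m_j)^2\preceq\Omega^2$ and (S.7), we get

$$\sum_jv_j^{10}m_j^2\preceq C\sum_j(v_j^2b_j)(v_j^2m_j)^2+C\tau^4\preceq C\varepsilon\,\Omega^2+C\tau^4. \tag{S.10}$$

To bound the left side from below, we use two identities:

$$2|v|^2m_j-\Omega=m_j^2+\sum_{k\ne j}v_k^4,$$

$$v_j^8-|v|^8+4|v|^6m_j=6v_j^4m_j^2+8v_j^2m_j^3+3m_j^4.$$

The first gives $\Omega^2\preceq Cm_j^2$ for every $j$. Multiply the second by $v_j^2$ and sum over $j$. By (S.9), for small $\varepsilon$,

$$\sum_jv_j^{10}\succeq|v|^{10}-4|v|^6\Omega\succeq c.$$

Hence $\Omega^2\preceq C\sum_jv_j^{10}m_j^2$. For small $\varepsilon$, the first term on the right of (S.10) can now be absorbed, and

$$\Omega^2\preceq C\tau^4. \tag{S.11}$$

*Step 5: unidentified factors receive negligible weight.* Let $j\notin\mathcal I$, and choose $k\ne j$ with $P(\xi_j=0,\xi_k\ne0)=0$. Lemma 4(d) gives $b_k\preceq b_j$. By (S.9) and (S.7),

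$$v_j^4\preceq v_j^2m_k\preceq Cv_j^2(\varepsilon^{-1/2}b_j+\varepsilon^{1/2})\preceq C\sqrt\varepsilon.$$

Thus $v_j^2\preceq C\varepsilon^{1/4}$. For small $\varepsilon$, it follows that $m_j=|v|^2-v_j^2\succeq c$. Consequently,

$$\sum_{j\notin\mathcal I}v_j^2\preceq C\Omega. \tag{S.12}$$

*Step 6: conclusion.* Let $M=\mathcal L(uu')\in\mathcal K$. Positivity on squares gives $\mathcal L(G)^2\le\mathcal L(G^2)$ for polynomials $G$ of degree at most $D/2$. By (S.11),

$$\sum_{j\ne k}\mathcal L(v_jv_k)^2\le\mathcal L(\Omega)\le C\tau^2.$$

Put $W=(HH')^{-1}$ and $\alpha_j=W_{jj}\mathcal L(v_j^2)\ge0$. Since $M=H^{-1}\mathcal L(vv')(H^{-1})'$, the last display and (S.12) give

$$\Big\|M-\sum_{j\in\mathcal I}\alpha_ju_ju_j'\Big\|_F\le C\tau. \tag{S.13}$$

It remains to control the sum of the weights. Let $W_0$ be the off-diagonal part of $W$. Because $v'Wv=|u|^2$, we have $1-\sum_{j=1}^r\alpha_j=\mathcal L(v'W_0v)$. For every $j$,

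$$v'W_0v=v_{-j}'W_0(v+v_j\iota_j),$$

so $(v'W_0v)^2\preceq Cm_j$. Multiplying by $v_j^2$ and summing gives $(v'W_0v)^2\preceq C\Omega$. With (S.12), we conclude that

$$\Big|1-\sum_{j\in\mathcal I}\alpha_j\Big|\le C\tau.$$

If $\mathcal I$ is empty, this is impossible for small $\tau$, so $\mathcal K$ is empty. Otherwise, normalizing the weights in (S.13) gives a point of $\mathcal S$ within $C\tau$ of $M$. $\Box$

**Proof of Theorem 2.** The case of an empty $\mathcal I$ follows from Theorem 1. Otherwise, consider a linear objective $\operatorname{tr}(GM)$. Suppose its value at the vertex $u_ju_j'$ of $\mathcal S$ exceeds its value at every other vertex by at least $\Gamma>0$. By Theorem 1, a maximizer $M$ over $\mathcal K$ is within $C\tau$ of a convex combination of vertices, with weights $\alpha_k$. Its value is at least that at $u_ju_j'$. Thus $(1-\alpha_j)\Gamma\le C\tau\|G\|_F$, and

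$$\|M-u_ju_j'\|_F\le C\tau(1+\|G\|_F/\Gamma). \tag{S.14}$$

The leading eigenvector of $M$ is within a constant multiple of this distance from $\pm u_j$.

By (S.5), the smallest singular value of $(u_1,\dots,u_r)$ is at least $\sqrt\theta$. In particular, $|u_j'u_k|\le1-\theta$ for $j\ne k$. Suppose inductively that the listed vectors are within $C\tau$ of $\pm u_j$ for distinct $j$ in a set $J\subset\mathcal I$. Replacing those columns by their estimates leaves the smallest singular value above $\sqrt\theta/2$. Hence, for distinct $j,k\notin J$,

$$|Pu_j|\ge\sqrt\theta/2,\qquad|P(u_j\pm u_k)|\ge\sqrt\theta/2.$$

For $j\in J$, we have $|Pu_j|\le C\tau$.

The maximum in Step 2 is at least $\theta/4$ if $J\ne\mathcal I$, and at most $C\sqrt r\,\tau$ if $J=\mathcal I$. The algorithm therefore stops exactly when $J=\mathcal I$.

Suppose $J\ne\mathcal I$. There are at most $r^2$ variables $g'Pu_j$ and $g'P(u_j\pm u_k)$ with indices outside $J$ and $j<k$. With probability at least $1/2$, all of them exceed $\sqrt\theta/(8r^2)$ in absolute value, and $|g|^2\le4r$. The objective in Step 3 then has a best vertex outside $J$, with $\Gamma\ge cr^{-4}$ and $\|G\|_F\le4r$. The bound (S.14) becomes $Cr^5\tau$. If $r^5\tau$ is below a small constant, both tests in Step 3 are passed. So the expected number of draws is at most two.

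Now take any $\bar u$ that passes both tests. By Theorem 1, some $j\in\mathcal I$ has $(\bar u'u_j)^2\ge1-\theta^2/50$. Up to sign, $|\bar u-u_j|\le\theta/5$. If $j$ were in $J$, we would have $|P\bar u|\le\theta/5+C\tau<\sqrt\theta/4$, contrary to the second test. For $k\ne j$, we have $|\bar u'u_k|\le1-4\theta/5$. The objective in Step 4 thus has $\Gamma\ge\theta/2$ and $\|G\|_F=1$.

By (S.14), $|\hat u-u_j|\le C\tau$ up to sign. This constant does not depend on the earlier rounds, which completes the induction. Each round uses at most four programs in expectation, and the final check uses one.

Finally, $Yu_j-\Delta u_j$ is a positive multiple of $\underline f_j$. The unit vector $Y\hat u_j/\sqrt T$ is therefore within $C\tau$ of a positive multiple of $\underline f_j^\circ/\sqrt T$. Normalizing that multiple at most doubles the distance. $\Box$

**Proof of Theorem 3.** Let $e_t'$ be the rows of $e$. Assumption 5 and standard sub-Gaussian bounds (Vershynin, 2018, Chapters 2–4) give

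$$\|e\|_2=O_p(\sqrt N+\sqrt T),\qquad\max_t\,(|e_t|+|\Lambda'e_t|)=O_p(\sqrt{N\log T}).$$

Assumption 2 gives $\max_t|f_t|=O_p(\sqrt{\log T})$. Let $Z$ be either $Z_j$ or $\{1,\dots,T\}$. Computing second moments conditionally on $F$ gives

$$\|e\Lambda\|_F+\Big\|\sum_{t\in Z}f_te_t'\Lambda\Big\|_F=O_p(\sqrt{NT}),\qquad|\Lambda'e'\underline e_i|=O_p(\sqrt{NT}+T).$$

Weyl's inequality gives $\|V^{-1}\|_2=O_p(1)$. The eigenvector equation $Y=XX'YV^{-1}/(NT)$ yields $Y=FH+\Delta$ with

$$\Delta=\frac{e\Lambda}N\,\frac{F'Y}T\,V^{-1}+\frac{ee'Y}{NT}V^{-1}.$$

The second term has operator norm $O_p(\rho^2\sqrt T)$. The preceding bounds therefore imply

$$\frac{\|\Delta\|_2}{\sqrt T}=O_p(\rho),\qquad\max_t|d_t|=O_p(\rho\sqrt{\log T}), \tag{S.15}$$

$$\frac1T\sum_{t\in Z}f_td_t'=O_p(\rho^2),\qquad\frac{\Delta'\underline e_i}T=O_p(\rho^2). \tag{S.16}$$

Thus (2.3) and the conclusions of Theorems 1 and 2 hold with probability tending to one.

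For (i), put $c_j=1/|H^{-1}\iota_j|$, which lies between two positive constants by (S.5). Theorem 2 and (S.15) give

$$\max_t|\hat u_j'y_t-c_jf_{j,t}|=O_p(\rho\log T)=o_p(h).$$

With probability tending to one, $\hat Z_j$ therefore contains $Z_j$. Its other dates satisfy $0<|f_{j,t}|\le Ch$ and $|u_j'y_t|\le2h$. By Assumption 3, $P(0<|\xi_j|\le Ch)\le2BCh$. Markov's inequality proves (i).

For (ii), let $S_j=T^{-1}\sum_{t\in\hat Z_j}y_ty_t'$. By Step 1 of the proof of Theorem 1,

$$S_j\ge\theta(I_r-u_ju_j')-\tau^2I_r.$$

All eigenvalues of $S_j$ except the smallest are thus at least $\theta/2$. Up to sign, it follows that $|\tilde u_j-u_j|\le C|S_ju_j|$. By (S.15), (S.16) and part (i),

$$S_ju_j=\frac1T\sum_{t\in Z_j}(H'f_t+d_t)d_t'u_j+\frac1T\sum_{t\in\hat Z_j\setminus Z_j}y_t(y_t'u_j)=O_p(\rho^2)+O_p(h^2\sqrt{\log T}).$$

This proves (ii).

For (iii), write $\zeta=\rho^2\log^5T$ and $\tilde U=(\tilde u_1,\dots,\tilde u_r)$. By (ii), $H\tilde U=\operatorname{diag}(c_j)+O_p(\zeta)$. Each column of $\tilde F=FH\tilde U+\Delta\tilde U$ has mean square one. By (S.15) and (S.16), this forces $c_j^2\,\mathbb E_Tf_j^2=1+O_p(\zeta)$. Hence

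$$\tilde F=F^\circ\{I_r+O_p(\zeta)\}+\Delta\tilde U.$$

Substitute this into

$$\tilde\lambda_i-\lambda_i^\circ=(\tilde F'\tilde F)^{-1}\{\tilde F'\underline e_i-\tilde F'(\tilde F-F^\circ)\lambda_i^\circ\},$$

and apply (S.15) and (S.16) again. We obtain

$$\sqrt T(\tilde\lambda_i-\lambda_i^\circ)=\{\Sigma^{-1}+o_p(1)\}\,T^{-1/2}F^{\circ\prime}\underline e_i+O_p(\sqrt T\zeta).$$

The remainder tends to zero under the stated growth condition. Also $F^{\circ\prime}F^\circ/T\to_p\Sigma$ and $\max_t|f_t|=o_p(\sqrt T)$. Lyapunov's theorem, applied conditionally on $F$, gives $T^{-1/2}F^{\circ\prime}\underline e_i\to_dN(0,\sigma_i^2\Sigma)$. This proves (iii). $\Box$
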